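# THE EXACT RANGE OF A VISCOSITY ALGORITHM FOR OPTIMIZATION PROBLEMS UNDER WEAK ASYMPTOTIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed subspace of a real Hilbert space $H$, let $T:C\to H$ be $k$-strictly pseudocontractive with a fixed point, and put $W=P_C(kI+(1-k)T)$. For a Lipschitzian mapping $V:C\times C\to C$ we study
$$x_{n+1}=Wx_n+\alpha_n\big(u_n-V(x_n,Wx_n)\big),\qquad u_n\to u,\quad \alpha_n\to0,\quad \sum\alpha_n=\infty .$$
We characterize the $V$ for which, given any $T$ and $u$, all bounded weakly asymptotically regular sequences of this form converge strongly to a common point. Next let $u_n\equiv u$ and $V(x,y)=By-\gamma f(x)$, with $B,f$ Lipschitzian and $B$ strongly monotone. For each pair $(B,f)$ we give a formula for a threshold $\gamma^*\in(0,\infty]$. If $0<\gamma<\gamma^*$, every weakly asymptotically regular sequence converges strongly to the unique solution of the associated variational inequality. For every $\gamma>\gamma^*$ this assertion fails for suitable data. This extends a theorem of J. S. Jung and determines its range of validity, apart from the value $\gamma=\gamma^*$.

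*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H08, 47H09, 47J20.

*Key words and phrases.* Strictly pseudocontractive mapping, weak asymptotic regularity, viscosity method, optimization problem, variational inequality.

## 1. Introduction

Let $C$ be a closed subspace of a real Hilbert space $H$, with metric projection $P_C$. Given $k\in[0,1)$, a mapping $T:C\to H$ is called *$k$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$
Its fixed point set is written $F(T)$. Let $A$ be a bounded self-adjoint operator on $C$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. Let $f:C\to C$ be $\alpha$-Lipschitzian and let $h'=\gamma f$. For the problem
$$\min_{x\in F(T)}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.1}$$
Jung [7] considered the algorithm
$$x_{n+1}=\alpha_n(u+\gamma f(x_n))+(I-\alpha_nB)Wx_n,\tag{1.2}$$
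where $B=I+\mu A$ and $W=P_C(kI+(1-k)T)$. His main result [7, Theorem 3.5] assumes that $\alpha<1$, $\gamma\alpha<(1+\mu)\bar\gamma<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It states that $\{x_n\}$ converges strongly to the solution of (1.1) if it is *weakly asymptotically regular*, that is, if $x_{n+1}-x_n\rightharpoonup0$.

Algorithm (1.2) descends from the methods of Moudafi [9], Yamada [15], and Marino and Xu [8]. Tian [13] allowed $B$ to be nonlinear, and Ceng, Ansari and Yao [4] allowed $f$ to have any Lipschitz constant. Weak asymptotic regularity is also used for a composite scheme in [6]. The hypotheses of [4, 7, 8, 13] all imply
$$\gamma\alpha<\beta,\tag{1.3}$$
where $\beta$ is the constant of strong monotonicity of $B$. This makes each step a contraction once $\alpha_n$ is small. On the boundary of this range, Suzuki [12] treated Meir–Keeler contractions $f$ with $B=I$ and $\gamma=1$.

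Weak asymptotic regularity is necessary for convergence. We ask for which $B$, $f$ and $\gamma$ it is sufficient. We replace $By-\gamma f(x)$ by an arbitrary Lipschitzian mapping $V(x,y)$ and introduce a condition (K) on pairs of weakly null sequences. Special cases of (K) are the condition $(S)_+$ of Browder [1] and a sequential form of the condensing condition of Sadovskii [11]. We prove the following.

- When the anchor $u$ may be replaced by a sequence $u_n\to u$, condition (K) is necessary and sufficient for all bounded weakly asymptotically regular sequences to be relatively compact (Theorems 3.2 and 3.3).
- In the same setting, (K) together with strict monotonicity of $V(x,x)$ is necessary and sufficient for their strong convergence to a common limit (Theorem 3.4).
- For (1.2) itself, (1.3) can be replaced by $\gamma<\gamma^*$, and $\gamma^*$ cannot be increased for any pair $(B,f)$, linear or not (Theorem 3.5).

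One always has $\gamma^*\ge\beta/\alpha$, and $\gamma^*$ may be infinite. On the other hand, Jung's conclusion can fail for a strongly convex quadratic objective (Example 3.7).

## 2. Preliminaries and lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. If $z_j\rightharpoonup v$, then for every $p$,
$$\|z_j-p\|^2=\|z_j-v\|^2+\|v-p\|^2+o(1).\tag{2.1}$$

**Lemma 2.1** ([16]; see [7, Lemma 2.4]). *If $T:C\to H$ is $k$-strictly pseudocontractive and $F(T)\ne\emptyset$, then $W=P_C(kI+(1-k)T)$ is nonexpansive, and $F(W)=F(T)$ is closed and convex.*

Conversely, every nonexpansive $W:C\to C$ with a fixed point arises in this way, for any prescribed $k$. Indeed, $T=(W-kI)/(1-k)$ satisfies
$$\|Wx-Wy\|^2=k\|x-y\|^2+(1-k)\|Tx-Ty\|^2-k(1-k)\|(I-T)x-(I-T)y\|^2,$$
so it is $k$-strictly pseudocontractive. In counterexamples it therefore suffices to construct $W$.

**Lemma 2.2** (Kirszbraun–Valentine [14]). *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

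The next lemma is a version, for approximate orbits, of a fact known for exact orbits from Bruck [3].

**Lemma 2.3.** *Let $W:C\to C$ be nonexpansive. Let $\{x_n\}\subset C$ be bounded and weakly asymptotically regular, with $x_{n+1}-Wx_n\to0$. Then every weak cluster point of $\{x_n\}$ is fixed by $W$.*

*Proof.* Let $x_{n_j}\rightharpoonup v$. Then $x_{n_j+l}\rightharpoonup v$ for each $l\ge0$. Put $R_l=\limsup_j\|x_{n_j+l}-v\|^2$. By (2.1),
$$R_{l+1}+\|v-Wv\|^2=\limsup_j\|x_{n_j+l+1}-Wv\|^2\le R_l .$$
Since all $R_l$ are nonnegative, $Wv=v$. $\square$

For a bounded sequence $\{x_n\}$, let $\rho(\{x_n\})$ be the supremum of the numbers $r$ such that $x_{n_j}\rightharpoonup v$ and $\|x_{n_j}-v\|\to r$ for some subsequence and some $v$. It vanishes exactly when $\{x_n\}$ is relatively compact.

**Lemma 2.4.** *The supremum $\rho=\rho(\{x_n\})$ is attained.*

*Proof.* If a subsequence realizes the value $r$ and $E$ is a finite-dimensional subspace, then (2.1) gives $\liminf\operatorname{dist}(x_n,E)\ge r$ along that subsequence. Hence we can choose $n_1<n_2<\cdots$ with
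$$\operatorname{dist}(x_{n_j},E_j)>\rho-1/j,\qquad E_j=\operatorname{span}\{x_0,\dots,x_j\}.$$
Pass to a subsequence converging weakly to some $v$. Since $\operatorname{dist}(v,E_j)\to0$, we get $\liminf\|x_{n_j}-v\|\ge\rho$. The upper limit is at most $\rho$ by definition. $\square$

**Lemma 2.5.** *Let $s_n\ge0$ and $s_{n+1}\le s_n+\alpha_nb_n$, where $\{b_n\}$ is bounded, $0<\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that for each $\sigma>0$ there is $\delta>0$ such that $b_n\le-\delta$ for all large $n$ with $s_n\ge\sigma$. Then $s_n\to0$.*

*Proof.* Fix $\sigma>0$. Since $\sum\alpha_n=\infty$, there are arbitrarily large $m$ with $s_m<\sigma$. For such a large $m$, induction gives $s_n\le\sigma+\sup_{l\ge m}\alpha_l|b_l|$ for all $n\ge m$. Thus $\limsup s_n\le\sigma$. $\square$

## 3. Main results

The following assumptions are in force in this section:

- $C$ is a closed subspace of a real Hilbert space $H$, and $k\in[0,1)$ is fixed;
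- $T:C\to H$ is $k$-strictly pseudocontractive, $F(T)\ne\emptyset$, and $W=P_C(kI+(1-k)T)$;
- $V:C\times C\to C$ satisfies $\|V(x,y)-V(x',y')\|\le L(\|x-x'\|+\|y-y'\|)$ for some $L>0$, and $Gx=V(x,x)$;
- $\{u_n\}\subset C$ and $u_n\to u$;
- $\{\alpha_n\}\subset(0,1)$ satisfies (C1) $\alpha_n\to0$ and (C2) $\sum\alpha_n=\infty$.

Starting from $x_0\in C$, define
$$x_{n+1}=Wx_n+\alpha_n\big(u_n-V(x_n,Wx_n)\big).\tag{3.1}$$
Algorithm (1.2) is the case $u_n\equiv u$, $V(x,y)=By-\gamma f(x)$. The associated variational inequality asks for $q\in F(T)$ with
$$\langle Gq-u,p-q\rangle\ge0,\qquad p\in F(T).\tag{3.2}$$

A *test triple* consists of a point $v\in C$ and sequences $d_j\rightharpoonup0$, $e_j\rightharpoonup0$ in $C$ such that $\|d_j\|$ and $\|e_j\|$ tend to the same number $r>0$. Our condition is
$$\liminf_{j\to\infty}\,\langle V(v+d_j,v+e_j),e_j\rangle>0\quad\text{for every test triple.}\tag{K}$$
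It holds vacuously if $\dim C<\infty$.

Write $y_n=Wx_n$ and $g_n=u_n-V(x_n,y_n)$. For $p\in F(T)$ we have $\|y_n-p\|\le\|x_n-p\|$, and (3.1) gives
$$\|x_{n+1}-y_n\|\le\alpha_n\|g_n\|,\tag{3.3}$$
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\alpha_n\langle g_n,x_{n+1}-p\rangle.\tag{3.4}$$

**Proposition 3.1.** *Let $\{x_n\}$ be generated by (3.1) and be weakly asymptotically regular.*

(i) *The sequence is bounded if*
$$\liminf_{\|x\|\to\infty}\frac{\langle Gx,x\rangle}{\|x\|^2}>0.\tag{3.5}$$

(ii) *If it is bounded, then $\{g_n\}$ is bounded, $x_{n+1}-y_n\to0$, and all weak cluster points of $\{x_n\}$ lie in $F(T)$.*

*Proof.* (i) The weakly null sequence $\{x_{n+1}-x_n\}$ is bounded, and (3.3) gives
$$\|g_n+Gx_{n+1}\|\le\|u_n\|+L\|x_{n+1}-x_n\|+L\alpha_n\|g_n\|.$$
Since $G$ is Lipschitzian and $\alpha_n\to0$, it follows that $\|g_n+Gx_{n+1}\|=O(1+\alpha_n\|x_{n+1}\|)$.

Fix $p\in F(T)$. If $\{x_n\}$ were unbounded, there would be a subsequence along which $\|x_{n+1}\|\to\infty$ and $\|x_{n+1}-p\|>\|x_n-p\|$. Along it, (3.4) gives
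$$0\le\langle g_n,x_{n+1}-p\rangle=-\langle Gx_{n+1},x_{n+1}\rangle+o(\|x_{n+1}\|^2),$$
contrary to (3.5).

(ii) This follows from the Lipschitz continuity of $V$, (3.3) and Lemma 2.3. $\square$

We first show that (K) yields compactness. The idea is to take a subsequence that is as far as possible from converging strongly, and to follow the iteration backwards from it.

**Theorem 3.2.** *If (K) holds, then every bounded weakly asymptotically regular sequence generated by (3.1) is relatively compact. In particular, it satisfies $\|x_{n+1}-x_n\|\to0$.*

*Proof.* Suppose that $\rho=\rho(\{x_n\})>0$. By Lemma 2.4, choose $x_{n_j}\rightharpoonup v$ with $\|x_{n_j}-v\|\to\rho$. Let $M>\sup\|g_n\|$. Fix $t>0$ and put
$$\omega=\omega(t)=(2\rho Mt+M^2t^2)^{1/2}.$$
For large $j$, let $m_j<n_j$ be the largest index with $\sum_{m_j\le n<n_j}\alpha_n\ge t$. By (C1) and (C2), $m_j\to\infty$ and these sums tend to $t$.

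**Step 1.** Let $m_j\le l_j\le n_j$, and suppose that $x_{l_j}\rightharpoonup v'$ and $\|x_{l_j}-v'\|\to r'$ along a subsequence. We show that, along it,
$$\|v-v'\|\le\omega,\qquad \Big|\lim_j\|x_{l_j}-v\|-\rho\Big|\le\omega.\tag{3.6}$$
Since $v'\in F(T)$, (3.3) gives $\|x_{n+1}-v'\|\le\|x_n-v'\|+M\alpha_n$. Sum over $l_j\le n<n_j$ and use (2.1) to obtain
$$\big(\rho^2+\|v-v'\|^2\big)^{1/2}\le r'+Mt.$$
By definition, $r'\le\rho$. Hence $\|v-v'\|\le\omega$ and $r'\ge\rho-Mt\ge\rho-\omega$. Since $\|x_{l_j}-v\|^2\to r'^2+\|v-v'\|^2$, (3.6) follows.

**Step 2.** We find, along a subsequence, indices $m_j\le l_j<n_j$ such that
$$\liminf_j\,\langle g_{l_j},x_{l_j+1}-v\rangle\ge-M\omega.\tag{3.7}$$
We may assume that $x_{m_j}\rightharpoonup v'$ and $\|x_{m_j}-v'\|\to r'\le\rho$. Summing (3.4) with $p=v'$ gives
$$\liminf_j\ 2\sum_{m_j\le n<n_j}\alpha_n\langle g_n,x_{n+1}-v'\rangle\ge\rho^2+\|v-v'\|^2-r'^2\ge0 .$$
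Let $l_j$ be an index at which the inner product in this sum is largest. The weights add up to at least $t$, so $\liminf_j\langle g_{l_j},x_{l_j+1}-v'\rangle\ge0$. Since $\|v-v'\|\le\omega$ by Step 1, we obtain (3.7).

**Step 3.** We contradict (K). For a positive integer $N$, take $t=1/N$, write $\omega_N=\omega(1/N)$, and let $P_N$ be the orthogonal projection onto $\operatorname{span}\{x_0,\dots,x_N\}$. Pass to further subsequences and apply Step 1 to the indices $l_j$ and $l_j+1$ from Step 2. Since $P_N$ has finite rank, we can select $l=l(N)\ge N$ such that
$$\langle g_l,x_{l+1}-v\rangle\ge-2M\omega_N$$
and, for both $n=l$ and $n=l+1$,
$$\|P_N(x_n-v)\|\le2\omega_N,\qquad \big|\|x_n-v\|-\rho\big|\le2\omega_N .$$

Put $d_N=x_{l(N)}-v$ and $e_N=x_{l(N)+1}-v$. These vectors lie in the closed linear span of $\{x_n\}$, and $\omega_N\to0$. So they are weakly null, and with $v$ they form a test triple with $r=\rho$. Moreover, $x_{n+1}-y_n\to0$ and $\langle u_{l(N)},e_N\rangle\to0$. Therefore
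$$\limsup_N\,\langle V(v+d_N,v+e_N),e_N\rangle\le0,$$
which contradicts (K).

Thus $\rho=0$. The sequence $\{x_{n+1}-x_n\}$ is then relatively compact and weakly null, so it tends to $0$ in norm. $\square$

We turn to the converse. The device of prescribing an orbit and then extending the mapping by Lemma 2.2 goes back to Genel and Lindenstrauss [5].

**Theorem 3.3.** *Suppose that some test triple satisfies*
$$\liminf_j\,\langle V(v+d_j,v+e_j),e_j\rangle\le0.\tag{3.8}$$
*Then there are $T$, $\{u_n\}$, $\{\alpha_n\}$ satisfying the standing assumptions, and $x_0\in C$, for which the sequence (3.1) converges weakly but has no strongly convergent subsequence. If the inequality in (3.8) is strict, $\{u_n\}$ can be taken constant.*

*Proof.* The substitution $x=v+rx'$ replaces $V$ by $r^{-1}V(v+r\,\cdot,v+r\,\cdot)$ and preserves the form of (3.1). Thus we may assume that $v=0$ and $\|d_j\|=\|e_j\|=1$. We shall construct a sequence with $x_n\rightharpoonup0$ and $\|x_n\|\to1$.

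**Step 1. Transfer to a sequence space.** Pass to a subsequence along which the lower limit in (3.8) is a limit and $\langle d_j,e_j\rangle\to\cos\theta$, with $\theta\in[0,\pi]$. There are weakly null unit vectors $w_j\perp e_j$ such that
$$d_j=\cos\theta\,e_j-\sin\theta\,w_j+o(1).$$
Indeed, if $\sin\theta>0$, normalize $\langle d_j,e_j\rangle e_j-d_j$. Otherwise take any orthonormal sequence with $w_j\perp e_j$, which exists because $\dim C=\infty$.

By Lipschitz continuity we may redefine $d_j$ so that the term $o(1)$ is absent. If (3.8) is strict, we also change $\theta$ slightly, and $d_j$ with it, so that $\theta/\pi$ is irrational and (3.8) remains strict.

After passing to another subsequence, $V(d_j,e_j)$ has a weak limit, which we take as $u$. We may also assume that the weakly null vectors $\phi_j=u-V(d_j,e_j)$ satisfy
$$\langle\phi_j,e_j\rangle\to a,\qquad\langle\phi_j,w_j\rangle\to b,$$
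where $a>0$ if (3.8) is strict, and $a=0$ otherwise.

Let $Z$ be the complex space $\ell^2(\{0,1,\dots\})$, regarded as a real Hilbert space.

*Claim. Let $\zeta_1,\zeta_2,\dots$ be unit vectors of $Z$ with disjoint supports, and let $\varepsilon_j>0$. There is a real-linear isometry $J:Z\to C$ such that*
$$\big\|J^*\big(u-V(J(e^{-i\theta}\zeta_j),J\zeta_j)\big)-(a+ib)\zeta_j\big\|<\varepsilon_j,\qquad j\ge1.\tag{3.9}$$

To prove this, put $\psi_l=\phi_l-ae_l-bw_l$. The vectors $e_l,w_l,\psi_l$ are weakly null, and their mutual inner products tend to $0$. At stage $j$, take $l$ large. Orthogonalize these three vectors successively, against each other and against the finitely many vectors chosen earlier, and normalize the first two. The resulting vectors $\tilde e_j,\tilde w_j,\tilde\psi_j$ are as close as we wish to $e_l,w_l,\psi_l$. End the stage by choosing a unit vector $o_j$ orthogonal to all vectors chosen so far.

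Set $J\zeta_j=\tilde e_j$ and $J(i\zeta_j)=\tilde w_j$. Map the orthogonal complement of all the $\zeta_j,i\zeta_j$ isometrically into the closed span of the $o_j$. Then
$$J(e^{-i\theta}\zeta_j)=\cos\theta\,\tilde e_j-\sin\theta\,\tilde w_j,\qquad J^*(a\tilde e_j+b\tilde w_j+\tilde\psi_j)=(a+ib)\zeta_j.$$
Since $V$ is Lipschitzian, sufficiently close approximations give (3.9).

**Step 2. The orbit when $a>0$.** Choose an integer $l_0$ with $a\sqrt{l_0}\ge4L$. Since $\theta/\pi$ is irrational, there is an integer $N\ge l_0$ with
$$\cos(l\theta)<1-l_0/N,\qquad 0<l<l_0.$$
Put $D=\sqrt{2l_0/N}$, so that $L\sqrt{2/N}\le aD/4$. Let $\varepsilon>0$ be small. In Steps 2 and 3, the constants in $O(\cdot)$ do not depend on $\varepsilon$ or on the indices $n,m$.

Set $t_{jN}=\varepsilon/j$ for $j\ge1$, and $t_n=0$ for all other $n\ge0$. Define
$$\alpha_n=t_n+\varepsilon^22^{-n},\qquad\tau_n=t_n+\varepsilon2^{-n},\qquad r_n=1+\varepsilon2^{-n}.$$
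Then (C1) and (C2) hold, and $0<\alpha_n\le\tau_n\le2\varepsilon$. Let $z_n\in Z$ be $N^{-1/2}$ times the indicator of $\{n,\dots,n+N-1\}$, and put
$$\vartheta_n=n\theta+b\sum_{l<n}t_l,\qquad\xi_n=e^{i\vartheta_n}z_n,\qquad\eta_n=e^{i(\vartheta_n+\theta)}z_{n+1}.$$
Thus $\xi_{n+1}=e^{ibt_n}\eta_n$ and $\|\xi_n-e^{-i\theta}\eta_n\|=\sqrt{2/N}$. For $l\ge1$,
$$\langle\xi_n,\xi_{n+l}\rangle=\langle\eta_n,\eta_{n+l}\rangle=(1-l/N)^+\cos(\vartheta_{n+l}-\vartheta_n).$$
This is at most $1-l_0/N$ if $l\ge l_0$. The same bound holds for $0<l<l_0$ when $\varepsilon$ is small, because then $\vartheta_{n+l}-\vartheta_n=l\theta+O(\varepsilon)$. Hence
$$D_{nm}:=\|\xi_n-\xi_m\|=\|\eta_n-\eta_m\|\ge D,\qquad n\ne m.\tag{3.10}$$

Apply the Claim with $\zeta_j=\eta_{jN}$ and $\varepsilon_j=\varepsilon$, and set $x_n=r_nJ\xi_n$. If $4\varepsilon L\le1$, the contraction principle gives a unique $y_n\in C$ with
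$$x_{n+1}=y_n+\alpha_ng_n,\qquad g_n=u-V(x_n,y_n).\tag{3.11}$$
Moreover, $\|g_n\|\le2\|u-V(x_n,x_{n+1})\|=O(1)$.

**Step 3. The assignment $x_n\mapsto y_n$ is nonexpansive.** Write $y_n=r_{n+1}J\eta_n-\Delta_n$, where
$$\Delta_n=\alpha_ng_n-r_{n+1}J\big((e^{ibt_n}-1)\eta_n\big)=O(\tau_n).$$
If $t_n\ne0$, then (3.9) and the Lipschitz condition give
$$\|J^*g_n-(a+ib)\eta_n\|\le L\sqrt{2/N}+O(\varepsilon)\le\tfrac14aD+O(\varepsilon).$$
Consequently, for every $n$,
$$\|J^*\Delta_n-at_n\eta_n\|\le\tfrac14aDt_n+O(\varepsilon\tau_n).$$
Let $m\ne n$. Since $\langle\eta_n,\eta_n-\eta_m\rangle=\frac12D_{nm}^2$, the Cauchy–Schwarz inequality and (3.10) yield
$$\begin{aligned}\langle J^*\Delta_n,r_{n+1}\eta_n-r_{m+1}\eta_m\rangle&\ge at_n\big(\tfrac12D_{nm}^2-\tfrac14DD_{nm}\big)-O(\varepsilon\tau_n)\\&\ge\tfrac14aD^2t_n-O(\varepsilon\tau_n).\end{aligned}$$
The same holds with $n$ and $m$ interchanged. Also $\|\Delta_n-\Delta_m\|^2=O(\varepsilon(\tau_n+\tau_m))$. Therefore
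$$\|y_n-y_m\|^2\le\|r_{n+1}\eta_n-r_{m+1}\eta_m\|^2-\tfrac12aD^2(t_n+t_m)+O(\varepsilon(\tau_n+\tau_m)).$$

Next, $|r_{n+1}-r_{m+1}|\le|r_n-r_m|$ and $r_nr_m-r_{n+1}r_{m+1}\ge\frac\varepsilon2(2^{-n}+2^{-m})$. Hence
$$\begin{aligned}\|r_{n+1}\eta_n-r_{m+1}\eta_m\|^2&=(r_{n+1}-r_{m+1})^2+r_{n+1}r_{m+1}D_{nm}^2\\&\le\|x_n-x_m\|^2-\tfrac12D^2\varepsilon(2^{-n}+2^{-m}).\end{aligned}$$
Combining the last two estimates, we obtain
$$\|y_n-y_m\|^2\le\|x_n-x_m\|^2-\big(\tfrac12D^2\min\{a,1\}-O(\varepsilon)\big)(\tau_n+\tau_m).$$

Fix $\varepsilon$ so small that the coefficient in parentheses is positive. Lemma 2.2 gives a nonexpansive $W:C\to C$ with $Wx_n=y_n$. By (3.11), $\{x_n\}$ satisfies (3.1) with $u_n\equiv u$. By construction $x_n\rightharpoonup0$ and $\|x_n\|\to1$, and Lemma 2.3 shows that $W0=0$. This settles the case $a>0$.

**Step 4. The case $a=0$.** We make a new construction. Let $U$ be $e^{i\theta}$ times the right shift of $Z$. For $s\ge1$, let $z(s)$ be the normalization of
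$$(1,\dots,1,\,s-\lfloor s\rfloor,\,0,0,\dots),$$
where there are $\lfloor s\rfloor$ initial ones. The map $z$ is $1$-Lipschitzian, $z(s)$ is supported in $[0,s]$, and $\|Uz(s)-e^{i\theta}z(s)\|\to0$ as $s\to\infty$.

Set $t_{j^2}=1/(j+1)$ for $j\ge1$, and $t_n=0$ otherwise. Let $\alpha_n=t_n$ if $t_n\ne0$, and $\alpha_n=2^{-n-1}$ otherwise. Then (C1) and (C2) hold. Put
$$\sigma_n=1+\sum_{l<n}t_l,\qquad\xi_n=e^{ib\sigma_n}U^nz(\sqrt{\sigma_n}),\qquad\eta_n=U\xi_n .$$
Then $\xi_n\rightharpoonup0$ and $\xi_n-e^{-i\theta}\eta_n\to0$. If $t_n=0$, then $\xi_{n+1}=\eta_n$. Along $n=j^2$ we have $\sqrt{\sigma_{n+1}}-\sqrt{\sigma_n}=o(\alpha_n)$, and so
$$\xi_{n+1}=\eta_n+ib\alpha_n\eta_n+o(\alpha_n).\tag{3.12}$$

Since $\sigma_{j^2}\le j$, the vectors $\zeta_j=\eta_{j^2}$ have disjoint supports. Apply the Claim to them with $\varepsilon_j=1/j$. Define $W=JUPJ^*$, where $P$ is the metric projection onto the unit ball of $Z$. This mapping is nonexpansive and fixes $0$. Starting from $x_0=J\xi_0$, put $y_n=Wx_n$, $\hat g_n=u-V(x_n,y_n)$ and
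$$x_{n+1}=\begin{cases}y_n+\alpha_n\hat g_n,&t_n=0,\\ J\xi_{n+1}+\alpha_n(I-JJ^*)\hat g_n,&t_n\ne0.\end{cases}$$
In both cases $\|x_{n+1}\|\le1+\alpha_n\|\hat g_n\|$, while $\|\hat g_n\|\le L\|x_n\|+O(1)$. So $\{x_n\}$ and $\{\hat g_n\}$ are bounded, and $(I-JJ^*)x_n\to0$.

The error $\|J^*x_n-\xi_n\|$ grows by $O(2^{-n})$ at a step with $t_n=0$, and it is reset to zero at the other steps. It is therefore $O(2^{-(j-1)^2})$ for $(j-1)^2<n\le j^2$. In particular $x_n-J\xi_n\to0$, so $x_n\rightharpoonup0$ and $\|x_n\|\to1$.

Along $n=j^2$ we now have $y_n=J\eta_n+o(\alpha_n)$ and $x_n=J(e^{-i\theta}\eta_n)+o(1)$. By (3.9), $J^*\hat g_n=ib\eta_n+o(1)$. Hence (3.12) gives
$$x_{n+1}-y_n-\alpha_n\hat g_n=J(\xi_{n+1}-\eta_n-\alpha_nJ^*\hat g_n)+o(\alpha_n)=o(\alpha_n).$$
For the other $n$ the left side is zero. Thus (3.1) holds with
$$u_n=u+\alpha_n^{-1}(x_{n+1}-y_n-\alpha_n\hat g_n)\to u.\qquad\square$$

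We can now characterize the mappings $V$ for which weak asymptotic regularity implies strong convergence to a common limit.

**Theorem 3.4.** *For a Lipschitzian mapping $V$, the following are equivalent.*

(a) *$G$ is strictly monotone and (K) holds.*

(b) *For each $T$ and $u$, all bounded weakly asymptotically regular sequences (3.1), with any $x_0$, any $u_n\to u$ and any $\{\alpha_n\}$ satisfying (C1) and (C2), converge strongly to the same point.*

*Under (a), the limit of any such sequence is the unique solution of (3.2). If (3.5) also holds, boundedness need not be assumed.*

*Proof.* Assume (a), and let $\{x_n\}$ be as in (b). By Proposition 3.1 and Theorem 3.2, it is relatively compact, its cluster points lie in $F(T)$, and $x_{n+1}-x_n\to0$. Hence $g_n+Gx_n-u\to0$. For each $p\in F(T)$, (3.4) becomes
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\big(\langle Gx_n-u,x_n-p\rangle+o(1)\big).\tag{3.13}$$

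**Step 1.** We show that (3.2) has a solution, using the classical arguments of Bruck [2] and Minty [10]. Put $\bar x_n=\sum_{l\le n}\alpha_lx_l/\sum_{l\le n}\alpha_l$. By monotonicity, $Gx_n$ may be replaced by $Gp$ in (3.13). Summation and (C2) then give
$$\limsup_n\,\langle Gp-u,\bar x_n-p\rangle\le0,\qquad p\in F(T).$$
Let $q$ be a weak cluster point of $\{\bar x_n\}$. Since $\operatorname{dist}(x_n,F(T))\to0$ and $F(T)$ is closed and convex, $q\in F(T)$. Also $\langle Gp-u,p-q\rangle\ge0$ for all $p\in F(T)$. Replace $p$ by $q+t(p-q)$, divide by $t$, and let $t\downarrow0$. This gives (3.2).

**Step 2.** We show that $x_n\to q$. By strict monotonicity,
$$\langle Gp-u,p-q\rangle>0,\qquad p\in F(T)\setminus\{q\}.$$
In particular, $q$ is the only solution of (3.2). By relative compactness, for each $\sigma>0$ the numbers $\langle Gx_n-u,x_n-q\rangle$ have a positive lower bound over all large $n$ with $\|x_n-q\|^2\ge\sigma$. Lemma 2.5, applied to (3.13) with $p=q$, gives $x_n\to q$. This proves (b). The last assertion of the theorem follows from Proposition 3.1(i).

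**Step 3.** Assume (b). A weakly convergent sequence is bounded and weakly asymptotically regular, so (K) follows from Theorem 3.3.

Suppose that $\langle Gp_0-Gp_1,p_0-p_1\rangle\le0$ for some $p_0\ne p_1$. Let $u=Gp_0$, and let $W$ be the metric projection onto the segment $[p_0,p_1]$. The constant sequence $p_0$ satisfies (3.1) with $u_n\equiv u$. The sequence
$$x_0=p_1,\qquad x_{n+1}=p_1+\alpha_n(u-Gp_1)$$
has $Wx_n=p_1$ for all $n$. It satisfies (3.1) with $u_n=u+V(x_n,p_1)-Gp_1\to u$, and it converges to $p_1$. This contradicts (b). $\square$

We return to algorithm (1.2), in which the anchor is constant. Let $B:C\to C$ be Lipschitzian and $\beta$-strongly monotone, and let $f:C\to C$ be $\alpha$-Lipschitzian, with $\alpha,\beta>0$. Neither mapping has to be linear. Define
$$\nu_1=\sup_{x\ne y}\frac{\langle f(x)-f(y),x-y\rangle^+}{\langle Bx-By,x-y\rangle},\qquad\nu_2=\sup\ \limsup_{j\to\infty}\frac{\langle f(v+d_j),e_j\rangle^+}{\langle B(v+e_j),e_j\rangle}.$$
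The second supremum runs over all test triples, and an empty supremum is $0$. Since $\langle Bv,e_j\rangle\to0$ and $\langle f(v),e_j\rangle\to0$, every test triple satisfies
$$\liminf_j\,\langle B(v+e_j),e_j\rangle\ge\beta r^2,\qquad\limsup_j\,\langle f(v+d_j),e_j\rangle\le\alpha r^2.\tag{3.14}$$
Thus $\nu_1,\nu_2\le\alpha/\beta$, and
$$\gamma^*:=\frac1{\max\{\nu_1,\nu_2\}}\in\Big[\frac\beta\alpha,\infty\Big].$$

**Theorem 3.5.** *Let $B$ and $f$ be as above, and let $\gamma>0$.*

(i) *If $\gamma<\gamma^*$, then every weakly asymptotically regular sequence generated by (1.2) under (C1) and (C2) converges strongly to the unique solution of (3.2), where $G=B-\gamma f$.*

(ii) *If $\gamma\nu_2>1$, then for suitable $T,u,x_0$ and $\{\alpha_n\}$ satisfying the standing assumptions, the sequence (1.2) converges weakly and has no strongly convergent subsequence.*

(iii) *If $\gamma\nu_1>1$, then for suitable $T,u,x_0$ the sequence (1.2) is constant and (3.2) has more than one solution. If $G-u$ is the gradient of a function, this constant does not minimize that function on $F(T)$.*

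*Thus the conclusion of (i) fails for every $\gamma>\gamma^*$.*

*Proof.* Take $V(x,y)=By-\gamma f(x)$.

(i) The mapping $G$ is strongly monotone with constant $(1-\gamma\nu_1)\beta>0$, so it satisfies (3.5). By (3.14), every test triple satisfies
$$\liminf_j\,\langle V(v+d_j,v+e_j),e_j\rangle\ge(1-\gamma\nu_2)\beta r^2>0.$$
Hence Theorem 3.4 applies.

(ii) By (3.14) and the definition of $\nu_2$, some test triple satisfies (3.8) strictly. Apply Theorem 3.3.

(iii) There are $p_0\ne p_1$ such that $\psi(s)=\langle G(p_0+s(p_1-p_0)),p_1-p_0\rangle$ satisfies $\psi(1)<\psi(0)$. Move $p_0$ to the last point of the segment at which $\psi$ attains its maximum. We may then assume that $\psi(s)<\psi(0)$ for $0<s\le1$.

Take $u=Gp_0$ and $x_0=p_0$, and let $W$ be the projection onto $[p_0,p_1]$. Then $x_n\equiv p_0$, and both endpoints solve (3.2). A potential of $G-u$ has derivative $\psi(s)-\psi(0)<0$ along the segment, so $p_0$ is its strict maximizer there. $\square$

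**Corollary 3.6.** *Let $\mu\ge0$, let $A$ be a bounded self-adjoint operator on $C$ that is strongly positive with constant $\bar\gamma$, and put $B=I+\mu A$. Let $f$ be $\alpha$-Lipschitzian, $h'=\gamma f$ and $0<\gamma<\gamma^*$. Under (C1) and (C2), the sequence (1.2) converges strongly to the unique solution of (1.1) if and only if it is weakly asymptotically regular.*

*Proof.* The objective in (1.1) has the strongly monotone gradient $G-u$, so (1.1) is equivalent to (3.2). Sufficiency is Theorem 3.5(i), and necessity is immediate. $\square$

Under the hypotheses of [7] we have $\bar\gamma<1$, and hence
$$\gamma<\frac{(1+\mu)\bar\gamma}{\alpha}<\frac{1+\mu\bar\gamma}{\alpha}\le\gamma^*.$$
So Corollary 3.6 contains [7, Theorem 3.5].

**Example 3.7.** (1) Suppose that $f$ is Lipschitzian, $-f$ is monotone, and $f$ maps bounded sets to relatively compact sets. Then $\nu_1=\nu_2=0$, so every $\gamma>0$ is allowed.

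(2) Let $C=\ell^2\oplus\ell^2$, $\kappa>1$, $\mu=1$ and $A=I\oplus(2\kappa-1)I$. Take $f=B=2I\oplus2\kappa I$. Then $\nu_1=1$. For a unit vector $e$,
$$2(1+\kappa)\langle Be,e\rangle=\|Be\|^2+4\kappa\ge4\sqrt\kappa\,\|Be\|,$$
with equality when the first component of $e$ has squared norm $\kappa/(1+\kappa)$. This gives $\nu_2\le(1+\kappa)/(2\sqrt\kappa)$. The bound is attained by an orthonormal sequence of such vectors $e_j$, with $d_j=Be_j/\|Be_j\|$. Therefore
$$\gamma^*=\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{whereas}\qquad\frac\beta\alpha=\frac1\kappa .$$

For $\gamma^*<\gamma<1$, the objective in (1.1) is a strongly convex quadratic, both $B\pm\gamma f$ are strongly positive, and $\gamma B^{-1}f=\gamma I$ is a contraction. Nevertheless, by Theorem 3.5(ii), weak asymptotic regularity does not imply strong convergence.

**Remark 3.8.** (1) If $V(x,y)=Gy$, then (K) is condition $(S)_+$ for $G$. If $V(x,y)=y-f(x)$, then (K) says that $\limsup\|f(v+d_j)-z\|<r$ whenever $d_j\rightharpoonup0$, $\|d_j\|\to r>0$ and $f(v+d_j)\rightharpoonup z$. This is the condensing condition mentioned in the introduction.

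(2) Proposition 3.1, Theorem 3.2 and the implication (a)$\Rightarrow$(b) of Theorem 3.4 use the recursion only through (3.3) and (3.4). Both inequalities also hold for $x_{n+1}=P_C(y_n+\alpha_ng_n)$ when $C$ is merely closed and convex. These three results therefore extend to that projected scheme, with $V$ defined on $H\times H$ and its hypotheses imposed on $H$.

(3) One boundary case is not settled here. If (3.8) holds for some test triple but never strictly, our counterexample uses a nonconstant sequence $u_n\to u$, and we do not know whether a constant one always suffices. Thus, at $\gamma=\gamma^*$, Theorem 3.4 gives an exact criterion for bounded sequences of (3.1), but only a sufficient condition for those of (1.2).
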